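\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Threshold Reserve Matching by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Evren's theorems on the Iterative Max-in-Max Assignment Mechanism (IMMAM). The setting is a finite reserve system with unit-demand patients, in which each category has its own strict priority ordering and its own beneficiary and eligibility thresholds. For any fixed precedence list of categories, IMMAM respects eligibility and priorities, allocates as many units as possible, and subject to that makes as many beneficiary assignments as possible. Its choice function is path independent, and no patient loses her unit when another patient leaves or a reserve grows. The original argument obtains path independence by decomposing the difference of two outcomes into alternating chains, and then handles growing reserves through an auxiliary market. We instead prove the two comparative statics together, by an induction in which each follows in one line from the other in a smaller market. Path independence is then immediate.
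\end{abstract}

\section{Introduction}\label{sec:intro}

A health authority that rations vaccines often splits its supply among categories, such as health workers and the elderly, each of which ranks patients by its own criterion. When a patient qualifies for several categories, the category that serves her determines what is left for everyone else. One arrival or one extra dose can therefore rearrange the whole allocation, and the authority would like to know that the rearrangement has no perverse effects.

\citet{Evren} studies this problem in the \emph{threshold reserve model}, where every category sorts patients into beneficiaries, other eligible patients, and ineligible patients. The main result of that paper concerns the \emph{Iterative Max-in-Max Assignment Mechanism (IMMAM)} and comes in three statements.\footnote{They are Theorems 6.1, 6.2 and 6.4 of the April 2025 version, and Theorems \ref{thm:properties}, \ref{thm:statics} and \ref{thm:pi} below.} First, in every market IMMAM respects eligibility and priorities while maximizing the number of assignments and then the number of beneficiary assignments. Second, nobody is hurt by the departure of another patient or by an additional vaccine. Third, the set of patients served is a path independent function of the set of applicants. We prove all three with no additional assumption.

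The difficulty lies in the last two statements, which compare outcomes across markets. Evren splits categories into single vaccines, decomposes the symmetric difference of two outcomes into alternating chains, and examines how the mechanism treats each chain. Two further arguments follow parallel runs of the mechanism step by step, one of them in a market with an artificial patient. Path independence can also be reached through discrete convex analysis, at the price of importing the exchange property of assignment valuations.

Our proof needs none of these tools. The outcome of IMMAM is the unique maximizer of an additive score. Hence, if a patient leaves \emph{together with her vaccine}, nobody else's assignment changes. This has two consequences.
\begin{itemize}
\item Removing a served patient amounts to removing her with her vaccine, and then \emph{adding a vaccine} to a smaller market.
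\item Removing a used vaccine amounts to removing it with its recipient, and then \emph{adding a patient} to a smaller market.
\end{itemize}
So the effect of a patient reduces to the effect of a vaccine, and conversely, and the market shrinks each time. Induction gives both comparative statics, and path independence follows from the first.

We set up the model in Section~\ref{sec:model} and the properties of interest in Section~\ref{sec:axioms}. Section~\ref{sec:immam} describes the mechanism and states the theorems. Section~\ref{sec:literature} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proofs, which rely on no outside result, are in Appendix~\ref{app:proofs}. Appendix~\ref{app:algorithms}, which the proofs do not use, explains how to compute the numbers that the mechanism consults.

\section{The Threshold Reserve Model}\label{sec:model}

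The model is that of \citet{Evren}. Let $\PP$ be a finite set of \textbf{patients} and $\CC$ a finite set of \textbf{categories}. Category $c$ holds a \textbf{reserve} of $r_c$ vaccines. It has a strict \textbf{priority ordering} $\pi_c$ of the patients and two further symbols, the \textbf{beneficiary threshold} $\beta$ and the \textbf{eligibility threshold} $\eta$, with $\beta \mathrel{\pi_c} \eta$. The patients above $\beta$ form the set $\B_c$ of \textbf{beneficiaries}, and those above $\eta$ form the set $\E_c \supseteq \B_c$ of \textbf{eligible} patients. The orderings of different categories need not be related.

We keep $\PP$, $\CC$ and $\pi=(\pi_c)_{c\in\CC}$ fixed but arbitrary, and vary the participants and the reserves. A \textbf{market} $(X,r)$ consists of a set $X\subseteq\PP$ and a vector $r\in\mathbb{Z}_{\ge0}^{\CC}$, with priorities and thresholds inherited from $\pi$. We allow $X$ to be empty and reserves to be zero. We write $\one_c$ for the unit vector of category $c$, and $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

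By a \textbf{pair} we mean an element $(p,c)$ of $\PP\times\CC$ with $p\in\E_c$. It is a \textbf{beneficiary pair} if $p\in\B_c$. A \textbf{matching} of $(X,r)$ is a set of pairs that uses only patients of $X$, each at most once, and uses each category $c$ at most $r_c$ times.\footnote{Evren also lets a matching contain ineligible assignments. These count toward neither objective in Section~\ref{sec:desiderata}, so excluding them leaves the optimal values unchanged.} A \textbf{mechanism} selects a matching of each market in its domain.

\section{Feasibility Axioms and Desiderata}\label{sec:axioms}

\subsection{Feasibility Axioms}

An outcome \textbf{complies with eligibility requirements} if every category serves only patients who are eligible for it. Our definition of a matching has this first axiom built in. The second one concerns fairness within a category.

\begin{definition}
A matching $\mu$ of $(X,r)$ \textbf{respects priorities} if $p \mathrel{\pi_c} p'$ whenever $(p,c)\in\mu$ and $p'\in X$ is unmatched in $\mu$.
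\end{definition}

Thus a category may pass over a patient only if another category serves her.

\subsection{Desiderata}\label{sec:desiderata}

The \textbf{value} of a set of pairs $\mu$ is
\[
v(\mu)=\bigl(|\mu|,\ \text{number of beneficiary pairs in }\mu\bigr).
\]
Values are compared lexicographically.

\begin{definition}
A matching of $(X,r)$ is \textbf{max-in-max} if no matching of $(X,r)$ has a higher value. This highest value, denoted by $V(X,r)$, is the \textbf{max-in-max pair} of the market.
\end{definition}

Such a matching hands out as many vaccines as possible, and among the matchings that do so it has the most beneficiary pairs.

\begin{definition}
A mechanism has \textbf{universal domain} if it is defined for all finite sets of patients and categories and all reserves, priorities and thresholds allowed in Section~\ref{sec:model}.
\end{definition}

\section{The Iterative Max-in-Max Assignment Mechanism}\label{sec:immam}

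Fix a \textbf{precedence list} $\vartriangleright$, that is, a strict ordering of the categories. List all pairs as $a_1,\dots,a_m$, sorting them by category according to $\vartriangleright$, and within category $c$ according to $\pi_c$. The same list serves for every market, since the mechanism skips the pairs of absent patients.

\medskip
\begin{algorithm}[H]
\caption{IMMAM \citep{Evren}}\label{alg:immam}
\KwIn{a market $(X,r)$}
$\mu\gets\varnothing$ and $(Y,t)\gets(X,r)$\;
\For{$(p,c)=a_1,\dots,a_m$}{
  \If{$p\in Y$ \textup{and} $t_c\ge1$}{
    $(e,b)\gets V(Y,t)$ and $(e',b')\gets V(Y-p,\,t-\one_c)$\;
    \If{$e'=e-1$ \textup{and} $\bigl[\,b'=b$ \textup{or} $(p\in\B_c$ \textup{and} $b'=b-1)\,\bigr]$}{
      $\mu\gets\mu+(p,c)$ and $(Y,t)\gets(Y-p,\,t-\one_c)$\;
    }
  }
}
\KwRet $\mu$\;
\end{algorithm}
\medskip

Here $(Y,t)$ is the market that remains after the assignments made so far. The inner test is called the \textbf{permanent assignment condition}. It depends only on the numbers $V(\cdot,\cdot)$, so the outcome is the same however they are computed. We denote the outcome by $\M(X,r)$, and the set of patients it serves by $C(X,r)$.

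\begin{theorem}\label{thm:properties}
For every precedence list, IMMAM has universal domain, and its outcome is a max-in-max matching that complies with eligibility requirements and respects priorities.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:properties}.
\end{proof}

The proof identifies the outcome: it is the max-in-max matching obtained by breaking ties in favor of $a_1$, then $a_2$, and so on. The next example shows how that matching responds to a change in the market.

\begin{example}
Categories $c_1\vartriangleright c_2$ have one vaccine each. The patients eligible for $c_1$ are $p_1 \mathrel{\pi_{c_1}} p_2$, those eligible for $c_2$ are $p_2 \mathrel{\pi_{c_2}} p_3$, and every pair is a beneficiary pair. IMMAM selects $\{(p_1,c_1),(p_2,c_2)\}$. If $p_1$ leaves with her vaccine, it selects $\{(p_2,c_2)\}$. If the vaccine is then put back, it selects $\{(p_2,c_1),(p_3,c_2)\}$. \qed
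\end{example}

Patient $p_2$ changes category but is never left out. This holds in general.

\begin{theorem}\label{thm:statics}
For every precedence list and every market $(X,r)$:
\begin{enumerate}
\item $C(X,r)\subseteq C(X-p,r)+p$ for all $p\in X$, so a departure hurts no remaining patient;
\item $C(X,r)\subseteq C(X,r+\one_c)$ for all $c\in\CC$, so an extra vaccine hurts no patient.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:statics}.
\end{proof}

For fixed reserves, $C(\cdot,r)$ is a choice function: it picks a subset of each set of applicants.

\begin{definition}
A choice function $C$ on $\PP$ is \textbf{path independent} if $C(X\cup Y)=C\bigl(C(X)\cup C(Y)\bigr)$ for all $X,Y\subseteq\PP$.
\end{definition}

\begin{theorem}\label{thm:pi}
For every precedence list and every reserve vector $r$, the choice function $C(\cdot,r)$ is path independent. Indeed, the matchings themselves agree: for all $X,Y\subseteq\PP$,
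\[
\M(X\cup Y,\,r)=\M\bigl(C(X,r)\cup C(Y,r),\,r\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pi}.
\end{proof}

The identity also justifies Evren's bootstrapping procedure, which halves a large set of patients, treats each half recursively, and applies the mechanism to the patients chosen from the two halves. By induction on the number of patients, this returns the outcome of IMMAM. We do not revisit Evren's other speed-up, which reuses matchings between iterations, or the running-time bounds.

\section{Related Literature}\label{sec:literature}

Reserve systems go back to \citet*{HYY}. \citet{SY} maximize the use of overlapping reserves under a common priority ordering, and \citet*{PSUY} develop reserve systems for medical rationing. \citet*{DIY} study choice rules with category-specific priorities which, like IMMAM, keep a commitment only if it extends to an optimal assignment. They also review other recent rules of this kind.

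The model, the mechanism and the theorems above are due to \citet{Evren}. Several of our steps have counterparts there: the reading of the permanent assignment condition as an extendability test, the swap that proves respect for priorities, and the irrelevance of unserved patients. Evren also derives the second comparative static from the first, by means of an artificial top-priority patient. The main difference is that we use the implication in \emph{both} directions, with a patient who is already in the market. Neither statement then needs a separate proof. This removes the decomposition into alternating chains, the analysis of its components, the artificial patient, and the comparisons of parallel runs.

The idea of encoding priorities in an additive objective is not new. \citet*{BEK} obtain priority-respecting maximum allocations from matchings with perturbed weights, and our score is a lexicographic form of that device. Once weights are available, the shortest earlier route to path independence that we know combines two facts: assignment valuations are $\mathrm{M}^{\natural}$-concave, and an $\mathrm{M}^{\natural}$-concave function with unique maximizers induces a path independent choice function \citep[Sections 3.6 and 4.4]{Murota}. \citet*{BIK} treat overlapping reserves in this way, and note that the weights can reflect category-specific priorities. The substance of that route is the first fact, an exchange property for two arbitrary optimal matchings in the tradition of \citet{Shapley}, whose usual proof again uses alternating paths. Our induction needs no exchange property. It compares an optimal matching only with itself, or with itself less one pair.

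Finally, we borrow from the axiomatic theory of allocation. The invariance of an outcome when agents leave with their assignments is the \emph{consistency} principle surveyed by \citet{Thomson}.\footnote{Evren uses the same word for a different property, the irrelevance of rejected patients.} It is a familiar observation in that literature that consistency turns resource monotonicity into population monotonicity, and this is one half of our inductive step. The short passage from Theorem~\ref{thm:statics} to Theorem~\ref{thm:pi} is the classical argument of \citet{AM}, which we write out. Our contribution is the joint induction that proves the two monotonicity properties from each other.

\section{Conclusion}\label{sec:conclusion}

We derived the comparative statics and the path independence of IMMAM from two properties of its outcome. It is unaffected by the removal of patients and vaccines that it does not use, and the rest of it is unaffected by the removal of a patient with her vaccine. Thresholds, priorities and the max-in-max objective play no further role in those proofs. The same conclusions therefore hold for any mechanism that is defined on all markets $(X,r)$ and has these two properties. One example is the variant of IMMAM that ranks beneficiary assignments ahead of total assignments and breaks ties in the same way.

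\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:properties}}\label{app:properties}

The \textbf{score} of a set of pairs $\mu$ is the vector $\bigl(v(\mu),x_1,\dots,x_m\bigr)\in\mathbb{Z}^{m+2}$, where $x_k=1$ if $a_k\in\mu$ and $x_k=0$ otherwise. Scores are compared lexicographically. Distinct sets have distinct scores, so every market has a unique matching of highest score, which we call its \textbf{best} matching. The best matching is max-in-max.

\begin{lemma}\label{lem:removal}
Let $\mu$ be the best matching of a market.
\begin{enumerate}
\item[(a)] If we remove patients or vaccines that $\mu$ does not use, then $\mu$ remains best.
\item[(b)] If we remove the patients and vaccines used by a subset $F\subseteq\mu$, then $\mu\setminus F$ is best in the remaining market.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\mu$ is still a matching and has no new competitors. In (b), $\mu\setminus F$ is a matching of the remaining market. If another one, $\nu$, had a higher score, then $F\cup\nu$ would be a matching of the original market that outscores $\mu$, because scores add over disjoint unions.
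\end{proof}

\begin{lemma}\label{lem:best}
$\M(X,r)$ is the best matching of $(X,r)$.
\end{lemma}
\begin{proof}
We first check that IMMAM accepts $(p,c)$ exactly when some max-in-max matching of the remaining market $(Y,t)$ contains it. This is clear if $p\notin Y$ or $t_c=0$. Otherwise, the highest value of a matching of $(Y,t)$ containing $(p,c)$ is $(e'+1,b'+1)$ if $p\in\B_c$, and $(e'+1,b')$ if not. The permanent assignment condition says that this value equals $(e,b)$. The only other case the condition admits is $p\in\B_c$ with $(e',b')=(e-1,b)$, and this cannot occur, since it would give a matching of value $(e,b+1)>V(Y,t)$.

Now let $\mu^*$ be the best matching of $(X,r)$. Suppose inductively that the pairs accepted before step $k$ form the set $F=\mu^*\cap\{a_1,\dots,a_{k-1}\}$. By Lemma~\ref{lem:removal}(b), $\mu^*\setminus F$ is best in $(Y,t)$, and hence max-in-max there. So if $a_k\in\mu^*$, then $a_k$ is accepted. If $a_k\notin\mu^*$, then $\mu^*\setminus F$ contains none of $a_1,\dots,a_k$, and a max-in-max matching of $(Y,t)$ containing $a_k$ would outscore it. No such matching exists, so $a_k$ is not accepted.
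\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:properties}]
Algorithm~\ref{alg:immam} is defined on every market. By Lemma~\ref{lem:best}, its outcome $\mu$ is a max-in-max matching, and in particular it complies with eligibility requirements. Suppose that $(p,c)\in\mu$ and that some unmatched $p'\in X$ has $p' \mathrel{\pi_c} p$. Then $p'$ clears every threshold of $c$ that $p$ clears, and $(p',c)$ precedes $(p,c)$ in the list. Replacing $(p,c)$ by $(p',c)$ gives a matching with a higher score, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:statics}}\label{app:statics}

\begin{proof}
By Lemma~\ref{lem:best}, Lemma~\ref{lem:removal} applies to the outcomes of IMMAM. Its part (b) gives
\begin{equation}\label{eq:key}
C(X,r)=C(X-p,\,r-\one_c)+p\qquad\text{whenever }(p,c)\in\M(X,r).
\end{equation}
We prove the following two statements for all markets $(X,r)$, by induction on the size $|X|+\sum_c r_c$:
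\begin{align}
C(X,r)&\subseteq C(X-p,\,r)+p &&\text{for all }p\in X, \tag{P}\label{eq:P}\\
C(X,\,r-\one_c)&\subseteq C(X,r) &&\text{for all }c\text{ with }r_c\ge1. \tag{R}\label{eq:R}
\end{align}
Both are vacuous at size zero. Assume that they hold for all markets smaller than $(X,r)$.

\emph{Proof of \eqref{eq:P}.} If $\M(X,r)$ does not serve $p$, apply Lemma~\ref{lem:removal}(a). Otherwise $(p,c)\in\M(X,r)$ for some $c$. By \eqref{eq:key}, and by \eqref{eq:R} for the smaller market $(X-p,r)$,
\[
C(X,r)\;=\;C(X-p,\,r-\one_c)+p\;\subseteq\;C(X-p,\,r)+p.
\]

\emph{Proof of \eqref{eq:R}.} If $\M(X,r)$ uses no vaccine of $c$, apply Lemma~\ref{lem:removal}(a). Otherwise $(p,c)\in\M(X,r)$ for some $p$. By \eqref{eq:P} for the smaller market $(X,r-\one_c)$, and by \eqref{eq:key},
\[
C(X,\,r-\one_c)\;\subseteq\;C(X-p,\,r-\one_c)+p\;=\;C(X,r).
\]

The first part of the theorem is \eqref{eq:P}, and the second is \eqref{eq:R} for the market $(X,r+\one_c)$.
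\end{proof}

\subsection{Proof of Theorem \ref{thm:pi}}\label{app:pi}

\begin{proof}
Let $p\in C(X\cup Y,r)$, and say $p\in X$. Remove the patients of $Y\setminus X$ one at a time. By \eqref{eq:P}, $p$ is served throughout, so $p\in C(X,r)$. The case $p\in Y$ is symmetric. Hence
\[
C(X\cup Y,\,r)\;\subseteq\;C(X,r)\cup C(Y,r)\;\subseteq\;X\cup Y.
\]
Shrinking $X\cup Y$ to the middle set therefore removes only unserved patients. By Lemma~\ref{lem:removal}(a), the outcome does not change.
\end{proof}

\section{Omitted Algorithms}\label{app:algorithms}

To run IMMAM one must compute $V(X,r)$. Let $q=\sum_c r_c$, and give weight $q+2$ to beneficiary pairs and $q+1$ to all other pairs. A matching of value $(e,b)$ has weight $(q+1)e+b$ with $0\le b\le q$. So the max-in-max matchings are exactly those of maximum weight, and any algorithm for weighted bipartite matching with capacities will do.

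Evren uses a local search, the Max-in-Max algorithm. It starts from a matching $\mu$ of maximum size. It looks for a path or cycle $K$ of even length, with pairs alternately in and out of $\mu$, such that the symmetric difference $\mu\oplus K$ is a matching of higher value. It replaces $\mu$ by $\mu\oplus K$ and repeats until no such $K$ exists. For readers who regard this routine as part of the mechanism, we include the standard argument that it is correct.

The search stops because the value rises at each step. Suppose that $\mu$ has maximum size but is not max-in-max, and choose a max-in-max matching $\nu$ with $|\mu\oplus\nu|$ as small as possible. Direct the pairs of $\nu\setminus\mu$ from patient to category, and those of $\mu\setminus\nu$ the other way. Let $K$ be a directed cycle if there is one, and a longest directed path otherwise. Switching $\mu$ or $\nu$ along $K$ changes degrees only at the ends of a path. Such an end is a source or a sink, so it meets only one of $\mu\setminus\nu$ and $\nu\setminus\mu$, and its new degree lies between its degrees in $\mu$ and $\nu$. Thus $\mu\oplus K$ and $\nu\oplus K$ are matchings, and
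\[
v(\mu\oplus K)+v(\nu\oplus K)=v(\mu)+v(\nu).
\]
Both must have maximum size, so $K$ has even length. Since $\nu\oplus K$ is closer to $\mu$ than $\nu$ is, it is not max-in-max. Hence $v(\nu\oplus K)<v(\nu)$, so $v(\mu\oplus K)>v(\mu)$, and the search does not stop at $\mu$.

\end{document}
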